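# Advanced Mining with Quantum Computers: A Late-Draw Variant of Bitcoin-NG That Is Secure under Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the advanced mining attack on Bitcoin-NG, a pool ignores recent micro blocks in order to work longer on one puzzle. For a quantum pool the attack is especially strong, because its success probability grows quadratically with the mining duration. We give a variant of Bitcoin-NG in which the gain from this attack, and from every other mining strategy, can be made arbitrarily small. Classical miners compute hash chains, and a committee of leaders draws the winners afterwards. We work in the quantum random oracle model and assume a synchronous network, a fixed set of honest miners, post-quantum signatures, and a random genesis string with an honest-majority first committee. No external beacon is used. For suitable parameters we prove that, with overwhelming probability, a quantum pool making a fraction $\beta\le 1/2-\varepsilon$ of the hash queries obtains at most a fraction $\beta+\varepsilon$ of the key blocks of every epoch, and no honest micro block is lost. Honest mining is therefore an approximate Nash equilibrium among such pools. The epoch must exceed the draw phase by a factor of order $\varepsilon^{-1}\min\{\sqrt\varphi,1/\sqrt p\}$, where $\varphi$ is the pool's sequential speed advantage and $p$ is the winning probability of one machine. For fixed $\varepsilon$, this order is optimal among lotteries in which a machine stays silent until it wins. The constants are not yet practical.

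## I. Introduction

Bitcoin [1] gives each miner a chance of producing the next block in proportion to its computing power. Its security under an honest majority and the fairness of its rewards both depend on this proportionality. Bitcoin-NG [2] keeps the same lottery and raises the throughput: key blocks elect leaders, and leaders record transactions in micro blocks. Its division of transaction fees has been re-examined in [3], [4].

Wang, Bai, Wang, Liew and Zhang [5] observed that the duration of mining is also a strategic variable. They split each epoch of length $T$ into a micro-block phase of length $T_b$ and a default mining phase of length $T_m$. In their model a pool profits from *advanced mining*, that is, from starting early on an old micro block. They found that all pools do so at equilibrium and that throughput falls. Their work leads to the following question. Can a protocol have epochs of fixed length, keep all honest micro blocks, and give no appreciable advantage to a pool that works longer on one puzzle?

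The question is hardest for quantum miners. Classical hashing is memoryless, so a classical miner loses no progress when it moves to a new micro block. A miner running Grover's algorithm [6] must keep one block for the whole run, and its success probability is quadratic in the length of the run [7], [8]. Advanced mining then pays even if honest miners never pause.

Two earlier works are closest to ours. Cojocaru, Garay, Kiayias, Song and Wallden [9] proved that the Bitcoin backbone is secure when the quantum attacker's query rate is at most about $\sqrt{p_0}$ times the honest rate, where $p_0$ is the success probability of one hash. The tolerated share thus vanishes as the difficulty grows. Park and Spooner [10] proved that superlinear rewards are unavoidable for a large class of puzzles. They proposed a proof of work in a random-beacon model and identified its integration into decentralized consensus as a challenge. The use of fresh public randomness against Grover mining goes back to their work. One can also abandon the lottery and let every participant prove its work, as is done classically in [11], but then the number of proofs grows with the number of participants.

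In this paper we keep a lottery with few winners, use no external beacon, and tolerate quantum attackers with a share arbitrarily close to $1/2$. All results are in the model of Section II. We make three contributions.

- First, we give an advanced mining attack on every lottery in which a machine stays silent until it wins. Its strength is governed by
$$\rho=\frac{T_m}{T}\min\Big\{\sqrt{\varphi},\frac1{\sqrt p}\Big\},\tag{1}$$
where $T_m$ is the time available after the last public input. If $\rho\ge1$, a quantum pool multiplies its expected number of key blocks by at least $\rho/60$ (Theorem 1).

- Second, we prove a matching bound for a lottery on hash chains (Theorem 2). It covers arbitrary preprocessing, parallel queries and a partly adversarial draw. It charges the attacker the full classical price for each ticket computed before the draw, with no constant-factor loss.

- Third, we build a variant of Bitcoin-NG on this lottery, starting from an honest-majority committee. If $\rho\le\varepsilon/50$ and committees are large enough, a pool of share $\beta\le1/2-\varepsilon$ holds at most a fraction $\beta+\varepsilon$ of every elected committee, with overwhelming probability (Theorem 3). Honest mining is then an approximate Nash equilibrium with full throughput (Corollary 4).

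The proof of Theorem 2 borrows Zhandry's idea of recording queries [12] and an exponential weight in the spirit of the multiplicative adversary method [13]. That one hash chain remains sequential for quantum attackers is known [14], [15]. We need more, because our attacker may be fast enough to compute many whole chains after the draw. The new ingredient is a potential that counts each ticket in a basis which rotates gradually as its chain grows.

Section II presents the model and Section III the protocol. Section IV contains the analysis, Section V evaluates the bounds, and Section VI concludes.

## II. Blockchain Preliminary

### A. Proof of Work and Mining

Time is divided into rounds, and clocks are synchronized. Hash functions are independent random oracles with $\kappa$-bit outputs. The total hash rate is $n$ queries per round.

There is a fixed set of $(1-\beta)n$ honest machines. They are classical, stay online, and make one mining query per round each. As in [16], honest parties are not charged for checking received blocks.

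The attacker is a pool of share $\beta\le1/2$. It makes at most $\beta n$ queries per round, and these may be in superposition [17]. All its queries are charged. Within a round it arranges them in at most $\varphi$ successive parallel batches, whose sizes it may choose adaptively. The integer $\varphi$, with $1\le\varphi\le n/2$, is its sequential speed relative to an honest machine. Taking $\varphi\ge\beta n$ removes the speed restriction and gives the query model of [9]. Its quantum memory is unlimited.

We use amplitude amplification [18] in the following form. Suppose that a unitary $\mathcal A$ produces a marked outcome with probability $\sin^2\theta$. For every odd $\nu$, a circuit with $\nu$ applications of $\mathcal A$ or $\mathcal A^{-1}$ produces a marked outcome with probability $\sin^2(\nu\theta)$. The conditional distribution on marked outcomes is unchanged.

### B. Network and Signatures

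Messages are classical. A message sent by an honest party reaches everyone within $\Delta$ rounds. The attacker sees all messages at once, chooses the delays, and may send different messages to different parties.

The signature scheme does not use the mining oracles. We let $\zeta_{\rm sig}$ bound the probability that a signature of an honest key is forged or that two honest keys coincide. It is negligible for a post-quantum scheme and a polynomial-time execution. We use no other limit on the attacker's local computation.

*Broadcast* means the protocol of Dolev and Strong [19]. Among $s$ parties who know one another's keys, it ends within $s\Delta$ rounds. In every execution without a forgery, all honest parties output the same value, and this is the sender's value if the sender is honest. Instances with distinct identifiers may run concurrently.

## III. Late-Draw Bitcoin-NG Protocol

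Let $\lambda\ge1$ be an integer security parameter and let $0<\varepsilon\le1/4$. The winning probability $p$ is a multiple of $2^{-\kappa}$, and $m=pn$ is the nominal number of key blocks per epoch. We require
$$p\le\tfrac12,\qquad m\ge 800\lambda/\varepsilon^2,\qquad \kappa=4\lambda,\qquad K=48\lambda .\tag{2}$$
Put $B=\lceil2m\rceil$. An epoch lasts exactly $T=T_b+T_m$ rounds, where $T_m=(2B+5)\Delta$ and $T_b\ge T_m$.

The leaders of epoch $e$ form a committee $C_e$ of public keys. A committee is *good* if it has at most $2m$ members, at least $m/2$ honest members, and a strict honest majority. A value is *certified* if more than half of the committee has signed it. The genesis block contains a good committee $C_1$ and a uniform string $b_0\in\{0,1\}^K$, which is revealed when epoch 1 begins.

Electing a committee by proof of work follows [20], [21], and letting the committee issue the next puzzle follows [22].

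### A. Key Blocks and Micro Blocks

Each epoch has its own oracles $H$ and $G$, obtained by prefixing the epoch number. Put $\ell=T_b$. A *ticket* is a pair $x=(c,pk)$ of a $K$-bit tag and a public key. Its chain is
$$y_{x,0}=0^\kappa,\qquad y_{x,i}=H(x,i,y_{x,i-1})\quad(1\le i\le\ell).$$
The ticket *wins under* $b\in\{0,1\}^K$ if
$$G(b,x,y_{x,\ell})<p2^\kappa .\tag{3}$$
A key block consists of a ticket and its chain. Epoch $e$ has five stages. A missing or malformed broadcast is replaced by a default value.

1. **Work.** Each machine generates a fresh key $pk$. During the first $T_b$ rounds it computes the chain of $(b_{e-1},pk)$.

2. **Choice of drawers.** Meanwhile, each leader broadcasts a uniform choice among $\lceil2m/K\rceil$ bins. The leaders in the least occupied bin, with ties broken by index, are the *drawers*. This is Feige's lightest-bin protocol [23]. A good committee has at most $K$ drawers.

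3. **Draw.** After round $T_b$, each drawer samples a bit and broadcasts it. These bits, ordered by key and padded with zeros, form $b_e\in\{0,1\}^K$. The leaders certify $b_e$.

4. **Claim.** Each machine tests (3) with $b=b_e$ and sends its key block if it wins. The deadline is $(B+3)\Delta$ rounds after the draw starts.

5. **Election.** After the deadline, each leader checks the key blocks that it received in time. It broadcasts the list of keys whose block has tag $b_{e-1}$, has a correct chain, and wins under $b_e$. The keys appearing in more than half of the lists form $C_{e+1}$, which the leaders certify.

Each epoch also has $L\ge2m$ evenly spaced micro-block slots, assigned to its leaders in rotation. The owner of a slot broadcasts a micro block, and the leaders certify the outcome, which may be empty. The ledger is the sequence of certified outcomes. Leaders remain active until their last slot is certified. Tickets do not refer to micro blocks, so electing a key block never discards one.

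### B. Incentives

As in [5], an epoch mints a reward $R$ and each micro block carries fees $r$. The mint and fees of epoch $e$ are divided equally among the members of $C_{e+1}$. The total reward of an epoch is thus at most $R+rL$.

## IV. Game-Theoretical Analysis of Quantum Mining

### A. Advanced Mining Attack

Consider the original Bitcoin-NG first. A pool may ignore all micro blocks for $\tau$ rounds and run about $\beta n/\varphi$ Grover searches of $\varphi\tau$ queries each. While $\varphi\tau\sqrt{p_0}$ is small, it expects about $\beta n\varphi\tau^2p_0$ solutions, against $\beta n\tau p_0$ for classical mining. We now extend this attack to a general class of lotteries.

A *silent lottery* is one in which an honest machine uses private coins, reads public messages, and makes at most $T$ queries. It sends nothing except possibly one key block at the end. We assume that the pool knows all these public messages $T_m\le T$ rounds before the deadline. We also assume that, given the oracles and the messages, a machine sends a key block with some probability $p'\in[p/2,p]$.

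**Theorem 1.** *Consider a silent lottery with $\varphi\le\beta n$ and $\rho\ge1$. Before the deadline, the pool can produce at least $\beta pn\rho/60$ key blocks in expectation. These blocks and their private coins are distributed as those of independent honest winners.*

*Proof.* Let $\mathcal A$ run the honest machine reversibly on a uniform superposition of its coins, and mark the outcomes in which it sends a key block. Write $p'=\sin^2\theta$. Put $\nu^*=\min\{\varphi T_m/T,\,p^{-1/2}\}$. By (1),
$$\nu^*T_m/T\ge\min\{\rho^2,\rho\}=\rho .$$
In particular $\nu^*\ge1$. Let $\nu$ be the largest odd integer not exceeding $\nu^*$, so that $\nu\ge\nu^*/3$.

Since $\nu\theta\le p^{-1/2}\cdot\frac\pi2\sqrt{p'}\le\frac\pi2$, one run of amplitude amplification succeeds with probability
$$\sin^2(\nu\theta)\ge(2\nu\theta/\pi)^2\ge2\nu^2p/\pi^2 .$$
A run makes $\nu T$ sequential queries. It fits into $T_m$ rounds with $s=\lceil\nu T/T_m\rceil\le\varphi$ batches per round. The pool can therefore make
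$$\lfloor\beta n/s\rfloor\ge\frac{\beta n}{2s}\ge\frac{\beta nT_m}{4\nu T}$$
runs in parallel. The expected number of successes is at least $\beta pn\,\nu T_m/(2\pi^2T)\ge\beta pn\rho/(6\pi^2)$, and $6\pi^2<60$. ∎

The honest machines expect at most $(1-\beta)pn$ key blocks. A silent lottery can thus keep a pool of constant share in the minority, even in expectation, only if $\rho=O(1)$.

### B. One-Attacker Mining Bound

We next bound every strategy in a single hash-chain lottery. In a *draw*, the attacker names $h$ of the $K$ bit positions, and a referee announces fresh uniform bits for them. A $K$-bit string *matches* the draw if it has these bits in these positions.

Keys range over a fixed finite set. The attacker plays the following game.

1. It makes queries to $H$ and $G$. Then a first draw takes place.
2. It makes at most $Q$ further queries. Then a second draw takes place.
3. It makes $D$ successive batches of $q$ parallel queries.
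4. It outputs a string $b$ matching the second draw, and a list of at most $M$ pairs $(x,y)$.

It makes at most $M$ queries altogether, and a query may have a null input on which the oracle does nothing. Its *score* is the number of distinct tickets $x$ such that the tag of $x$ matches the first draw, $(x,y_{x,\ell})$ is in the list, and $x$ wins under $b$.

**Theorem 2.** *Let $p\le1/2$, let $k\ge1$ be an integer, and let $0<\sigma\le1$. Put*
$$\mu=\frac{pQ}{\ell},\qquad\delta=\frac{10D}{\ell}\sqrt{p\,q\min\{q,k\}} .$$
*Then every quantum attacker satisfies*
$$\sqrt{\Pr(\text{score}\ge k)}\le\Big(2^Ke^{(e^\sigma-1)\mu-\sigma(k-\delta)}\Big)^{1/2}+7M2^{-\kappa/2}+2\sqrt{M2^{-h}} .\tag{4}$$

Here $\mu$ is the expected yield of $Q$ honest classical queries. The term $\delta$ accounts for everything done after the second draw.

*Proof.* We may assume $M<2^\kappa$, since otherwise (4) is trivial.

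**Step 1: Oracle registers.** Sample independent uniform strings $y_{x,i}$ for $1\le i\le\ell$, and independent bits $W_{b,x}$ of mean $p$. Also sample uniform functions $H'$ and $G'$, values $Z_1(b,x)$ uniform below $p2^\kappa$, and values $Z_0(b,x)$ uniform among the remaining outputs. Define
$$H(x,i,y)=\begin{cases}y_{x,i}&y=y_{x,i-1},\\H'(x,i,y)&\text{otherwise,}\end{cases}\qquad G(b,x,y)=\begin{cases}Z_{W_{b,x}}(b,x)&y=y_{x,\ell},\\G'(b,x,y)&\text{otherwise.}\end{cases}$$
Given the earlier layers, each function $H(x,i,\cdot)$ is uniform, and given $H$, so is $G$. Hence the oracles have the correct distribution. Ticket $x$ wins under $b$ exactly when $W_{b,x}=1$. We prove (4) for each fixed choice of $H',G',Z_0,Z_1$.

Keep each $y_{x,i}$ in a register $(x,i)$ prepared in the uniform superposition $|u\rangle$. Keep each $W_{b,x}$ in a qubit prepared in $\cos\theta|0\rangle+\sin\theta|1\rangle$, where $\sin^2\theta=p$ and $0\le\theta\le\pi/4$. Queries use these registers only as controls, so this is equivalent to sampling them. We also defer the attacker's measurements. The positions and bits of each draw are kept in referee registers, which afterwards serve only as controls.

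An $H$-query with input $(x,i,y)$ acts as
$$P_y\otimes U_1+(I-P_y)\otimes U_0 .\tag{5}$$
Here $P_y=|y\rangle\langle y|$ acts on register $(x,i-1)$. The unitary $U_1$ adds register $(x,i)$ to the answer, and $U_0$ adds a constant. For $i=1$, $P_y$ is the scalar 1 or 0 according to whether $y=0^\kappa$. A $G$-query with input $(b,x,y)$ also has the form (5), with $P_y$ acting on $(x,\ell)$ and $U_1$ controlled by $W_{b,x}$.

The queries of a batch commute. We split each of the last $D$ batches into three successive parts: the $H$-queries with odd $i$, those with even $i$, and the $G$-queries. Each query becomes three calls, controlled on the type of its input.

Now replace every nonscalar $P_y$ by $\tilde P_y=|\tilde y\rangle\langle\tilde y|$, where $|\tilde y\rangle$ is the normalized component of $|y\rangle$ orthogonal to $|u\rangle$. Each call remains unitary. Since $\|P_y-\tilde P_y\|=2^{-\kappa/2}$, each call changes by at most $2\cdot2^{-\kappa/2}$ in norm. The final state therefore changes by at most $6M2^{-\kappa/2}$. From now on we study the modified calls.

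**Step 2: The depth of a ticket.** Call a chain register *recorded* if it lies in the orthogonal complement of $|u\rangle$. Index 0 always counts as recorded. These statuses are commuting observables. The range of $\tilde P_y$ is recorded, so (5) gives two facts.

- **(a)** An $H$-call at $(x,i)$ can change only the status of $(x,i)$, and only when $(x,i-1)$ is recorded. It does not act on the qubits $W$.
- **(b)** A $G$-call at $(b,x)$ changes no status. Among the qubits $W$ it uses only $W_{b,x}$, only as a control, and only when $(x,\ell)$ is recorded.

Let the *depth* $d_x$ be the largest recorded index of ticket $x$.

Consider a product $U$ of $H$-calls with fixed inputs whose indices all have the same parity. Call an index $i\ge1$ *free* for $x$ if it has this parity and $(x,i-1)$ is recorded. By (a), $U$ preserves the set of free indices and the status of every index that is not free.

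Let $J_x=1$ if $d_x$ is free, and $J_x=0$ otherwise. If $d_x$ is free, then $d_x-1$ is recorded and not free. In both cases, therefore, $d_x-J_x$ is the largest recorded index that is not free. It follows that
$$U\text{ commutes with }d_x-J_x .\tag{6}$$
If $x$ is not queried, $U$ commutes with $d_x$ itself. In particular, a single query changes at most one depth, and changes it by at most one.

**Step 3: The two draws.** Just before the first draw, the state is supported on configurations with at most $M$ tickets of positive depth. A given tag matches the fresh bits with probability $2^{-h}$. Let $X$ be the set of tickets whose tags match. Projecting onto the event that $d_x=0$ for all $x\in X$ changes the state by at most $\sqrt{M2^{-h}}$. After this projection, Step 2 shows that at the second draw
$$\sum_{x\in X}d_x\le Q .\tag{7}$$

Similarly, by (b), the state just before the second draw is supported on configurations in which at most $M$ qubits $W$ are orthogonal to their initial state. Project onto the event that $W_{b,x}$ is in its initial state for all $x$ and all $b$ matching the second draw. This costs another $\sqrt{M2^{-h}}$ and preserves (7).

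**Step 4: The potential.** Fix a string $b$. Also fix values of the referee registers for which $b$ matches the second draw. Let $\psi_0$ be the corresponding unnormalized state after the two projections.

Let $Y_x$ be the Pauli $Y$ operator on $W_{b,x}$, so that $e^{-\mathrm i\alpha Y_x}|0\rangle=\cos\alpha|0\rangle+\sin\alpha|1\rangle$. Put $\eta=\theta/\ell$ and
$$V=\prod_{x\in X}e^{-\mathrm i(\eta d_x-\theta)Y_x}.$$
The factor for $x$ is the identity when $d_x=\ell$. When $d_x=0$, it maps the initial state of $W_{b,x}$ to $|0\rangle$.

Let $S$ count the $x\in X$ with $W_{b,x}=1$. Define
$$f(j)=e^{\sigma\min\{j,k\}},\qquad F(\psi)=\langle V\psi|f(S)|V\psi\rangle .$$

Given the depths, the qubits $W_{b,x}$ in $V\psi_0$ are independent, and $W_{b,x}=1$ with probability $\sin^2(\theta d_x/\ell)$. This is at most $pd_x/\ell$, because $\sin^2$ is convex on $[0,\pi/4]$. Using $1+t\le e^t$ and (7), we obtain
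$$F(\psi_0)\le e^{(e^\sigma-1)\mu}\|\psi_0\|^2 .\tag{8}$$

**Step 5: The effect of one batch.** The attacker's local operations commute with $V$ and $S$. By (b), so do the $G$-calls: a call uses $W_{b,x}$ only when $d_x=\ell$, where $V$ does not rotate that qubit. Neither kind of operation changes $F$.

Now let $U$ be the odd or the even part of a batch. The input registers are controls that commute with $V$ and $S$, so we may fix their values. Put
$$A=\sum_{x\in X\text{ queried in }U}J_xY_x .$$
Write $V=e^{-\mathrm i\eta A}V_0$. The operator $V_0$ depends on the chain registers only through $d_x-J_x$ for queried tickets and $d_x$ for the others. By (6) and (a), it commutes with $U$. Therefore
$$VU=e^{-\mathrm i\eta A}\,U\,e^{\mathrm i\eta A}\,V .\tag{9}$$
Since $U$ commutes with $S$, only the two rotations in (9) can change the potential.

Let $\Pi_j$ project onto $S=j$. For fixed values of the $J_x$, the operator $A$ is a sum of at most $q$ single-qubit flips. The nonzero entries of $\Pi_{j+1}A\Pi_j$ have modulus one. There are at most $q$ of them in a column and at most $\min\{q,j+1\}$ in a row. Hence, for $j<k$,
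$$\|\Pi_{j+1}A\Pi_j\|\le a:=\sqrt{q\min\{q,k\}} .$$

Let $\chi=e^{\pm\mathrm itA}\chi_0$ for any vector $\chi_0$, and put $g(t)=\langle\chi|f(S)|\chi\rangle$. The operator $A$ changes $S$ by exactly one, and $f$ is constant from $k$ onwards. For $j<k$ we have $f(j+1)-f(j)=2\sinh(\sigma/2)\sqrt{f(j)f(j+1)}$. The Cauchy–Schwarz inequality gives
$$|g'(t)|\le2a\sum_{j<k}\big(f(j+1)-f(j)\big)\|\Pi_j\chi\|\,\|\Pi_{j+1}\chi\|\le4a\sinh(\sigma/2)\,g(t).$$
Each rotation thus multiplies the potential by at most $e^{4\eta a\sinh(\sigma/2)}$.

The $D$ batches contain $4D$ rotations. We have $\sinh(\sigma/2)\le0.53\sigma$ and $\theta\le1.12\sqrt p$, so $16D\eta a\sinh(\sigma/2)\le\sigma\delta$. By (8), the final state $\psi_1$ satisfies
$$F(\psi_1)\le e^{(e^\sigma-1)\mu+\sigma\delta}\|\psi_0\|^2 .\tag{10}$$

**Step 6: The output.** Fix an output list. For each ticket $x$ in it, let $\Lambda_x$ be the set of values listed with $x$. Let $P^x$ project register $(x,\ell)$ onto $\Lambda_x$.

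Write $P^x=|v\rangle\langle v|+P'$, where $|v\rangle$ is uniform on $\Lambda_x$. The range of $P'$ is orthogonal to both $|v\rangle$ and $|u\rangle$. Replace $|v\rangle$ by its normalized component orthogonal to $|u\rangle$. This gives a projector $\tilde P^x$ whose range is recorded, and
$$\|P^x-\tilde P^x\|=\sqrt{|\Lambda_x|}\;2^{-\kappa/2}.$$

For each $x$, the test for score at least $k$ has the form $P^x\otimes E_1+(I-P^x)\otimes E_0$, with projectors $E_1\ge E_0$. Replacing the $P^x$ one at a time therefore changes the test by at most $\sum_x\sqrt{|\Lambda_x|}\,2^{-\kappa/2}\le M2^{-\kappa/2}$.

For output string $b$, the range of the modified test is spanned by states in which some $k$ tickets of $X$ have $d_x=\ell$ and $W_{b,x}=1$. The operator $V$ does not rotate these qubits, so it maps this range into the subspace $S\ge k$. The probability of outputting $b$ and passing the modified test is thus at most $e^{-\sigma k}F(\psi_1)$.

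Apply (10), sum over the values of the referee registers, and then sum over the $2^K$ strings $b$. This gives the square of the first term in (4). The norm errors of Steps 1, 3 and 6 give the other terms. ∎

### C. The Attacker against the Honest Network

We now return to the protocol. A member of $C_{e+1}$ is honest if an honest machine generated its key for epoch $e$. All other members are counted as the attacker's.

**Theorem 3.** *Run the protocol of Section III for $E$ epochs, with parameters (2) and $\rho\le\varepsilon/50$. Suppose that the attacker has share $\beta\le1/2-\varepsilon$, makes at most $2^\lambda$ queries, and sends at most $2^\lambda$ key blocks. Except with probability*
$$\zeta=\zeta_{\rm sig}+Em2^{-\lambda},$$
*the following hold in every epoch $e$.*

1. *Exactly one committee $C_{e+1}$ is certified, and this happens by the end of the epoch. It is good, and the attacker holds at most a fraction $\beta+\varepsilon$ of it.*
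2. *Every slot receives a certified outcome within $(B+1)\Delta$ rounds, and no other outcome is ever certified for it. If its owner is honest, the outcome is the owner's micro block.*

*Proof.* Exclude forgeries and coinciding honest keys. If $C_e$ is good, each of its broadcasts ends within $B\Delta$ rounds. Its honest members are a majority and sign only the common outputs, so certificates exist and are unique. This proves the second claim for that epoch.

For the same reason, every honest winner is elected. Conversely, every elected key appears in an honest list, so its key block was valid and reached an honest leader by the deadline.

It remains to bound the probability that epoch $e$ is the first in which one of the following three estimates fails.

*Honest drawers.* There are at most $3m/K\le m/16$ bins and at least $m/2$ honest leaders. Each bin therefore receives at least $K/6$ honest leaders in expectation. By the Chernoff bound, all bins receive at least $h=K/12=4\lambda$ honest leaders, except with probability $(m/16)e^{-\lambda}$. In that case at least $h$ bits of $b_e$ are sampled by honest drawers at the start of the draw.

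*Honest winners.* Condition on the honest keys, which are independent of the oracles. For each fixed tag $c$ and string $b$, the number of honest winners is binomial with mean $(1-\beta)m$. Apply Bernstein's inequality and a union bound over $(c,b)$. All these numbers are within $\varepsilon m$ of their mean, except with probability
$$2^{2K+1}e^{-\varepsilon^2m/3}\le2^{-\lambda}.$$

*The attacker's winners.* We turn the execution into the game of Theorem 2. The oracles of the game are those of epoch $e$, restricted to keys other than that epoch's honest keys. No honest party queries them before the deadline.

The player simulates the honest parties and all remaining oracle values itself. It takes $h$ honest bits of $b_{e-1}$ from the first draw and $h$ honest bits of $b_e$ from the second. For $e=1$, the first draw supplies bits of the genesis string. It gives up if an earlier failure prevents this. At the deadline it outputs $b_e$ and the pairs of ticket and claimed chain end from the attacker's key blocks. Its score is at least the number of the attacker's keys in $C_{e+1}$.

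At most $T$ rounds separate the two draws, so we may take $Q=\beta nT$. After the second draw, cut each batch into pieces of size $q=\lceil n/(2\varphi)\rceil\le n/\varphi$, padding with null queries. A round then contains at most $\varphi+\beta n/q\le2\varphi$ pieces, so we may take $D=2\varphi T_m$.

Put $k=\lceil(\beta+\varepsilon)m\rceil\le m$. Since $T_m/T\le\rho$ and $\beta\le1/2$,
$$\mu=\beta m\frac T{T_b}\le\beta m+\frac{\rho m}{2}\frac T{T_b},\qquad\delta\le\frac{20\varphi T_m}{T_b}\min\Big\{\frac m{\varphi\sqrt p},\frac m{\sqrt\varphi}\Big\}=20\rho m\frac T{T_b}.$$
Whenever $T_m/T\le1/50$, these bounds give
$$\mu+\delta\le(\beta+21\rho)m .\tag{11}$$
With $\rho\le\varepsilon/50$ we obtain $k-\mu-\delta\ge\varepsilon m/2$. Take $\sigma=\varepsilon/4$. Since $e^\sigma-1\le\sigma+\sigma^2$ and $\mu\le m$, the exponent in (4) is at most
$$-\sigma\varepsilon m/2+\sigma^2m=-\varepsilon^2m/16\le-50\lambda .$$
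With $M=2^\lambda$, the right side of (4) is at most $10\cdot2^{-\lambda}$. The attacker therefore has fewer than $(\beta+\varepsilon)m$ elected keys, except with probability $100\cdot2^{-2\lambda}$.

The three failure probabilities sum to less than $m2^{-\lambda}$. Outside these events, the attacker has fewer than $(\beta+\varepsilon)m\le m/2$ members of $C_{e+1}$. The number of honest members is at least $(1-\beta-\varepsilon)m\ge m/2$ and at most $(1-\beta+\varepsilon)m$. Hence $C_{e+1}$ is good, and the attacker's fraction is at most $\beta+\varepsilon$. A union bound over the epochs completes the proof. ∎

With $m=\Theta(\lambda/\varepsilon^2)$, an epoch has $O(\lambda/\varepsilon^2)$ accepted key blocks, however many machines there are. An epoch length of $T=O(\lambda\Delta\sqrt\varphi/\varepsilon^3)$ suffices, and this too is independent of $n$. If the attacker's speed is unrestricted, $T=O(\Delta\sqrt{\lambda n}/\varepsilon^2)$ suffices. For fixed $\varepsilon$, Theorem 1 shows that no silent lottery tolerating share $1/2-\varepsilon$ can improve the order of $T/T_m$.

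### D. $N$-Player Mining Game

Let $N$ pools have shares $\beta_1,\dots,\beta_N\le1/2-\varepsilon$, summing to one. A pool may follow the protocol with classical machines. It may instead use any quantum strategy with the same query rate, within the limits of Section II and Theorem 3. Its utility is its expected reward per epoch over $E$ epochs. We assume that $C_1$ is good whichever single pool is regarded as the attacker.

**Corollary 4.** *Under the parameters of Theorem 3, no pool gains more than $(\varepsilon+2\zeta)(R+rL)$ by deviating alone from honest mining. When all pools are honest, all $L$ micro blocks of every epoch enter the ledger, except with probability $\zeta$.*

*Proof.* Suppose that all pools are honest. Theorem 3 with $\beta=0$ gives the second claim. The keys of the machines are independent and identically distributed, and the election does not depend on who owns them. Given the keys and the outcome, each elected key therefore belongs to pool $j$ with probability $\beta_j$. Its utility is at least $\beta_j(1-\zeta)(R+rL)$.

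If pool $j$ deviates, Theorem 3 bounds its share of every epoch's reward by $\beta_j+\varepsilon$, except with probability $\zeta$. Its utility is then at most $(\beta_j+\varepsilon+\zeta)(R+rL)$. Subtracting proves the first claim. ∎

The same proof applies to a coalition of total share at most $1/2-\varepsilon$, provided that $C_1$ is good against it.

## V. Numerical Computations

By (4) and (11), the probability that the attacker exceeds $(\beta+21\rho)m$ key blocks by a fixed fraction of $m$ decays exponentially in $m$, apart from the two error terms. Table I lists $21\sqrt\varphi\,T_m/T$, which bounds the excess $21\rho$ for every difficulty and network size.

**Table I. Upper bound on the excess $21\rho$.**

| $T_m/T$ | $\varphi=1$ | $\varphi=10^2$ | $\varphi=10^4$ |
|---|---|---|---|
| $10^{-3}$ | 0.021 | 0.21 | exceeds 1 |
| $10^{-4}$ | 0.0021 | 0.021 | 0.21 |
| $10^{-5}$ | 0.00021 | 0.0021 | 0.021 |

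A hundredfold increase in the attacker's speed is offset by a tenfold increase in the epoch length.

The parameters of the complete protocol are far from practical. For $\lambda=128$ and $\varepsilon=0.1$, condition (2) requires $m\approx10^7$, and Dolev–Strong broadcast then gives $T_m\approx4\times10^7\Delta$. A key block also carries $\ell$ hash values and takes $\ell+1$ parallel queries to check. Theorem 2 does not depend on the broadcast protocol, so it applies unchanged to any faster way of making the draw.

## VI. Conclusion

We studied advanced mining for quantum pools, whose success grows faster than linearly with the mining duration. In a silent lottery with $\rho\ge1$, such a pool gains a factor of order at least $\rho$. In the late-draw protocol, a small $\rho$ holds every pool of share at most $1/2-\varepsilon$ to within $\varepsilon$ of its proportional share. Epochs then have fixed length, honest micro blocks are kept, and honest mining is an approximate equilibrium.

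These guarantees require synchrony, a fixed set of honest machines, post-quantum signatures and a trusted genesis block. We have not treated adaptive corruption, changing hash rates or the cost of checking invalid key blocks. It also remains open to obtain the same bound with short key blocks, or with the longest-chain rule in place of a committee.
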